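\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[a4paper,margin=26mm]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\MI}{\mathrm I}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\T}{{\mathsf T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
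\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{#1.}\ }

\begin{document}
\title{Superconcentration of stationary Bernoulli processes\\ and a coordinate-free influence inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when the maximum of a stationary Bernoulli process $X_g=\sum_x f(gx)\eps_x$, on finite groups of growing order, has variance of smaller order than a single $X_g$. The criterion is a Dudley-type integral maximized over invariant multipliers. For general orbits of signed coordinate permutations it is always sufficient, with an optimal logarithmic rate. It is necessary under a diffuseness assumption, which cannot be omitted. The upper bound comes from an inequality for arbitrary functions on the discrete cube, and for Sobolev functions on Gaussian space, in which influences are replaced by a rotation-invariant functional of the law of the gradient.
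\end{abstract}

\section{Introduction and the invariant criterion}\label{sec:intro}

This paper concerns the fluctuations of the maximum of a Bernoulli process indexed by a group orbit. We show that a weighted form of the partition function that governs the expected maximum also governs superconcentration. For the upper bound we prove a factorization theorem for multilinear forms, and deduce that the low-degree part of any function is controlled by the law of its gradient. For the converse we construct competing vectors of signs, by means of a measure-preserving random rotation of the cube. The criterion is then evaluated for binary groups, spin glasses, graph alignment, and random tournaments.

The basic object is
\begin{equation}\label{eq:conv}
 X_g=\sum_{x\in G}f(gx)\eps_x,\qquad g\in G,
\end{equation}
where $G$ is a finite group, $f$ is a nonzero real function on $G$, and the $\eps_x$ are independent symmetric signs. Each $X_g$ has variance $\sigma^2=\sum_xf(x)^2$, and the variance of $\max_gX_g$ is at most $2\sigma^2$. Following Chatterjee \cite{chatterjee}, we call a sequence of maxima \emph{superconcentrated} if their variance is $o(\sigma^2)$. We ask which $f$ have this property.

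\subsection{Background and scope}

The expected supremum of a stationary Gaussian process is given by the entropy integral of Dudley and Fernique \cite{dudley,fernique}. Bednorz, Martynek and Meller \cite{stationary} obtained the Bernoulli analogue, as the integral of the logarithm of an invariant partition function. Their argument rests on the prescribed-law comparison of \cite{hww,invariant}; see also Liu \cite{liu} for the Gaussian case. These results concern the mean, and do not address the variance.

The standard tool for superconcentration is Talagrand's $L_1$--$L_2$ inequality \cite{talagrand}. Related results are the inequality of Falik and Samorodnitsky \cite{fs} and the bounds on low Fourier levels in \cite{bks,kk}. All of them require partial derivatives that are much smaller in $L_1$ than in $L_2$. For a maximum, this means roughly that the maximizing vector rarely uses a given coordinate, which is never so when the coefficients are $\pm1$. Particular models have been treated by other means: stationary Gaussian sequences with decaying correlations \cite{tanguy}, Gaussian mixed $p$-spin models \cite{eldanchaos}, and the Sherrington--Kirkpatrick model with non-Gaussian disorder \cite{chenlam}. Measuring a function by the Gaussian width of its gradients is an idea of Eldan \cite{eldanwidth}, who used it for mean-field approximation. Coupling methods for variance lower bounds are developed in \cite{lower}.

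We import three results: the boundedness of triangular truncation on the Schatten class $S_4$, hypercontractivity on the cube, and the Gaussian prescribed-law comparison. The last is used only to write the criterion as an entropy integral. We decide whether the variance is $o(\sigma^2)$; we do not determine its order when it is.

\subsection{The main criterion}

Let $I$ be a finite set, let $\Gamma$ be a group of signed permutation matrices acting on $\R^I$, and let $\Omega\ne\{0\}$ be an orbit. Write $\sigma$ for the common Euclidean norm of its points, $\bar a$ for its barycenter, and
\[
 F(x)=\max_{a\in\Omega}\ip ax,\qquad V(\Omega)=\Var F(\eps).
\]
Absolute maxima are included, by adjoining $-\Id$ to $\Gamma$. We write $\abs\cdot$ for the Euclidean norm and $\norm\cdot_p$ for the Schatten norm of a matrix, so that $\norm\cdot_2$ is the Hilbert--Schmidt norm. The constants in $\lesssim$ and $\asymp$, and those denoted by $C$, are universal.

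For a matrix $A$ commuting with $\Gamma$, the partition function
\[
 Z_A(s)=\frac1{\abs\Omega}\sum_{b\in\Omega}\exp\Bigl(-\frac{\abs{A(a-b)}^2}{s^2}\Bigr)
\]
does not depend on $a\in\Omega$. Define
\begin{equation}\label{eq:Delta}
 \Delta(\Omega)=\abs{\bar a}+\sup\Bigl\{\int_0^\infty-\log Z_A(s)\,ds:\ A\text{ commutes with }\Gamma,\ \norm A_2\le1\Bigr\}.
\end{equation}
A typical $A$ is $P/\sqrt r$, where $P$ is an invariant projection of rank $r$. For this choice the integral has order $\sigma$ when $P\Omega$ has Gaussian width comparable to that of the whole $r$-dimensional ball of radius $\sigma$.

Call a sequence of orbits $\Omega_n\subset\R^{I_n}$ \emph{diffuse} if there are $K<\infty$, $h_n>0$ and $\Lambda_n\to\infty$ such that
\begin{equation}\label{eq:diffuse}
 \log\abs{\Omega_n}\le K\Lambda_n,\quad
 h_n^2\Lambda_n\log\Lambda_n\to0,\quad
 \max_{i\in I_n}\frac{\#\{a\in\Omega_n:\abs{a_i}>h_n\sigma_n\}}{\abs{\Omega_n}}\le e^{-\Lambda_n}.
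\end{equation}
This holds in each of the following cases.
\begin{itemize}
\item[(a)] The group is transitive on coordinates, $\abs I\to\infty$, and $\abs\Omega\le\abs I^{O(1)}$. Take $h=\abs I^{-1/4}$ and $\Lambda=\frac12\log\abs I$.
\item[(b)] With $k=\log(3\abs\Omega)$, one has $\max_i a_i^2\cdot k\log k=o(\sigma^2)$. Take $h=\max_i\abs{a_i}/\sigma$ and $\Lambda=\max\{k,1/h\}$.
\end{itemize}

\begin{theorem}[Invariant criterion]\label{thm:main}
Every orbit satisfies
\begin{equation}\label{eq:upper}
 V(\Omega)\lesssim\frac{\sigma^2}{\log(e+\sigma/\Delta(\Omega))}.
\end{equation}
For every diffuse sequence of orbits,
\begin{equation}\label{eq:iff}
 V(\Omega_n)=o(\sigma_n^2)\quad\Longleftrightarrow\quad\Delta(\Omega_n)=o(\sigma_n).
\end{equation}
In particular, \eqref{eq:iff} holds for the processes \eqref{eq:conv} whenever $\abs{G_n}\to\infty$, with no further assumption on the groups or the functions.
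\end{theorem}

The last assertion is case (a). Some assumption is needed in \eqref{eq:iff}. For $\Omega=\{-1,1\}^I$ the maximum is constant, although $\Delta\asymp\sigma$. Here $\max_ia_i^2\cdot k\asymp\sigma^2$, so (b) misses this example only by the factor $\log k$. The logarithm in \eqref{eq:upper} is optimal, as Example~\ref{ex:blocks} shows.

\subsection{An inequality for arbitrary functions}

For a square-integrable random vector $W$ in $\R^I$, put
\begin{equation}\label{eq:delta}
 \delta_0(W)=\sup_z\norm{\E Wz^\T}_2,\qquad
 \delta(W)=\bigl(\abs{\E W}^2+\delta_0(W)^2\bigr)^{1/2}.
\end{equation}
The supremum runs over all couplings of $W$ with a standard Gaussian vector $z$ of any finite dimension. Dimension $\abs I$ suffices, because the matrix has rank at most $\abs I$. These quantities depend only on the law of $W$ and are unchanged by linear isometries. Bessel's inequality gives $\delta(W)^2\le\E\abs W^2$. By gluing couplings, $\delta$ is subadditive and does not increase under conditional expectation.

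On the cube, let $\partial_i\phi(x)=\frac12(\phi(x^{i+})-\phi(x^{i-}))$, where $x^{i\pm}$ is $x$ with its $i$th coordinate set to $\pm1$. Let $\phi_k$ be the part of degree $k$ of the Walsh expansion. On Gaussian space we use the usual gradient and the Hermite expansion.

\begin{theorem}[Coordinate-free influence inequality]\label{thm:level}
Let $\phi$ be a nonconstant real function on $\{-1,1\}^I$ with the uniform measure, or a nonconstant function in the Sobolev space $W^{1,2}$ of the standard Gaussian measure on $\R^I$. Put $\cE=\E\abs{\nabla\phi}^2$. Then
\begin{equation}\label{eq:level}
 \E\phi_k^2\le C^k\,\delta(\nabla\phi)\sqrt{\Var\phi}\qquad(k\ge1),
\end{equation}
and
\begin{equation}\label{eq:variance}
 \Var\phi\lesssim\frac{\cE}{\log\bigl(e\,\cE/\delta(\nabla\phi)^2\bigr)}.
\end{equation}
\end{theorem}

No convexity, monotonicity, or symmetry is assumed. To compare with influences, let $z$ be a standard Gaussian vector or a vector of independent signs, coupled with $W$ in any way. Unit linear forms in $z$ have fourth moment at most $3$. H\"older's inequality, applied row by row, therefore gives
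\begin{equation}\label{eq:rows}
 \abs{\E W}^2+\norm{\E Wz^\T}_2^2\le3\sum_i\norm{W_i}_{L_{4/3}}^2
 \le3\Bigl(\sum_i\norm{W_i}_{L_1}^2\Bigr)^{1/2}\bigl(\E\abs W^2\bigr)^{1/2}.
\end{equation}
Thus \eqref{eq:variance} contains the classical bound $\Var\phi\lesssim\cE/\log(e\cE/\sum_i\norm{\partial_i\phi}_{L_1}^2)$. Section~\ref{sec:examples} gives gains for orbits all of whose coefficients have the same modulus.

Section~\ref{sec:forms} proves Theorem~\ref{thm:level}. Section~\ref{sec:upper} deduces \eqref{eq:upper}, and Section~\ref{sec:converse} proves the converse.

\section{Why the law of the gradient controls the low levels}\label{sec:forms}

Let $\xi_1,\dots,\xi_k$ be independent vectors in Euclidean spaces $H_1,\dots,H_k$. Their coordinates are independent, and are either all signs or all standard Gaussian. A multilinear form can be written as $\ip{\xi_1}{X\xi_2}$, where the matrix $X$ depends on the other variables. The difficulty is that the range of $X$ is random. We remove this randomness one variable at a time, changing the distinguished pair of variables when necessary. The model for the argument is the existence of a pendent pair for a symmetric submodular function \cite{queyranne}, although that result is not used.

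\subsection{Three matrix estimates}

For $\Phi\in H_i\otimes H_l\otimes H_j$, let $\abs\Phi_{(i)}$ be the $S_4$ norm of $\Phi$ viewed as a matrix with rows indexed by $H_i$. Define $\abs\Phi_{(l)}$ and $\abs\Phi_{(j)}$ likewise. A matrix on one of the three spaces acts on the corresponding factor, and $\Phi\xi_l$ is the matrix obtained by contraction with $\xi_l$.

The following facts are known. The first is a case of the noncommutative Khintchine inequality \cite{lp}. The second is a case of Lieb's concavity theorem \cite{lieb}, proved here by the method of \cite{uhlmann}.

\begin{lemma}\label{lem:matrix}
\leavevmode
\begin{itemize}
\item[\rm(i)] $\E\norm{\Phi\xi_l}_4^4\le\abs\Phi_{(i)}^4+2\abs\Phi_{(j)}^4$.
\item[\rm(ii)] If $\alpha$ is a random positive definite matrix and $\beta=(\E\alpha^4)^{1/4}$, then every random matrix $T$ satisfies
\[
 \norm{\beta^{-1}\E(\alpha T\alpha)\beta^{-1}}_2^2\le\E\norm T_2^2.
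\]
If $B$ is positive definite on $H\otimes H'$ and $\lambda=(\tr_{H'}B^4)^{1/4}$, where $\tr_{H'}$ is the partial trace, then
\[
 \norm{\lambda^{-1}\tr_{H'}(BTB)\lambda^{-1}}_2\le\norm T_2.
\]
\item[\rm(iii)] If $\lambda,\mu$ are positive definite and $\lambda X+X\mu=\lambda Y$, then $\norm X_4\le C\norm Y_4$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Write $\Phi\xi_l=\sum_c\xi_{l,c}\Phi_c$ and expand. Two of the three pairings give $\abs\Phi_{(i)}^4$ and $\abs\Phi_{(j)}^4$. The third gives
\[
 \sum_{c,d}\tr\bigl((\Phi_c\Phi_d^\T)^2\bigr)\le\sum_{c,d}\norm{\Phi_c\Phi_d^\T}_2^2=\abs\Phi_{(j)}^4.
\]
For signs one also subtracts $2\sum_c\norm{\Phi_c}_4^4$.

(ii) By duality it suffices to prove, for deterministic $X$, that
\[
 \E\norm{\alpha X\alpha}_2^2\le\norm{\beta X\beta}_2^2,\qquad
 \norm{B(X\otimes\Id)B}_2\le\norm{\lambda X\lambda}_2.
\]
For any positive definite $\alpha$, an entrywise computation in an eigenbasis gives
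\[
 \norm{\alpha X\alpha}_2^2=\frac1\pi\int_0^\infty
 \min_{X=X_1+X_2}\bigl\{\norm{\alpha^2X_1}_2^2+s\norm{X_2\alpha^2}_2^2\bigr\}\,s^{-3/2}\,ds.
\]
For the first inequality, restrict the minimum to deterministic $X_1,X_2$. Then $\E\norm{\alpha^2X_1}_2^2=\norm{\beta^2X_1}_2^2$, and likewise for $X_2$, so the result is the same formula for $\beta$. For the second, restrict to summands $X_1\otimes\Id$ and $X_2\otimes\Id$, and use $\norm{B^2(X_1\otimes\Id)}_2=\norm{\lambda^2X_1}_2$ and its transpose.

(iii) In eigenbases,
\[
 X_{uv}=\frac{\lambda_u}{\lambda_u+\mu_v}Y_{uv}
 =\int_0^\infty\one_{\{\lambda_u>s\mu_v\}}Y_{uv}\,\frac{ds}{(1+s)^2}.
\]
This is an average of triangular truncations of $Y$. Triangular truncation is bounded on $S_4$, uniformly in the dimension \cite{gk}.
\end{proof}

\subsection{Removing one variable from the weight}

Let $S\subset\{1,\dots,k\}$. An \emph{$S$-representation} of a random variable $q$ is an identity
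\[
 q=\ip{\xi_i}{\alpha Y\xi_j}
\]
with the following properties. The indices $i,j$ are distinct and lie outside $S$; write $R$ for the set of remaining indices. The weight $\alpha$ is positive definite and depends only on $\xi_S$. The matrix $Y$ depends on $\xi_S$ and $\xi_R$, and is linear in each $\xi_r$, $r\in R$. The \emph{cost} of the representation is $(\E\norm\alpha_4^4)^{1/4}(\E\norm Y_4^4)^{1/4}$.

Let $\E_l$ denote integration in $\xi_l$, and let $\Pi_lq=\ip{\xi_l}{\E_l(q\xi_l)}$ be the part of $q$ that is linear in $\xi_l$.

\begin{lemma}\label{lem:step}
Suppose that $q$ has an $S$-representation of finite cost $c$, and let $l\in S$. Then $\Pi_lq$ is a sum of three random variables, each having an $(S\setminus\{l\})$-representation of cost at most $Cc$.
\end{lemma}

\begin{proof}
Fix all variables other than $\xi_i,\xi_j$ and $y=\xi_l$. Put
\[
 \beta=(\E_l\alpha^4)^{1/4},\qquad \eta=(\E_l\norm Y_4^4)^{1/4}.
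\]
Then $\Pi_lq=\ip{\Phi}{\xi_i\otimes\xi_l\otimes\xi_j}$, where $\Phi$ has slices $\Phi_c=\E_l(y_c\alpha Y)$. Bessel's inequality gives $\sum_c\Phi_c\Phi_c^\T\preceq\E_l(\alpha YY^\T\alpha)$. By Lemma~\ref{lem:matrix}(ii),
\begin{equation}\label{eq:row}
 \abs{\beta^{-1}\Phi}_{(i)}\le\eta.
\end{equation}

\step{Splitting the tensor}
View $\Phi$ as the matrix $\E_l[(\alpha\otimes y)Y]$ from $H_j$ to $H_i\otimes H_l$, and write
\[
 \E_l(\alpha^2\otimes yy^\T)=\E_l\alpha^2\otimes\Id+D,\qquad
 D=\E_l\bigl(\alpha^2\otimes(yy^\T-\Id)\bigr).
\]
The products $y_cy_d$, $c<d$, are orthonormal. In the Gaussian case the functions $(y_c^2-1)/\sqrt2$ can be added to this system, and for signs they vanish. Bessel's inequality for each entry of $\alpha^2$ gives $\norm D_2^2\le2\norm\beta_4^4$. Also $\E_l\alpha^2\preceq\beta^2$, by operator concavity of the square root.

Choose $B=(\abs D+\theta\,\Id)^{1/2}$, with $\theta>0$ determined by $\norm{\theta\,\Id}_2=\norm\beta_4^2$. Then
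\[
 \norm B_4\le2\norm\beta_4,\qquad
 \E_l(\alpha^2\otimes yy^\T)\preceq Q:=\beta^2\otimes\Id+B^2.
\]
The matrix Cauchy--Schwarz inequality yields $\Phi^\T Q^{-1}\Phi\preceq\E_lY^\T Y$. Set
\[
 U'=(\beta\otimes\Id)Q^{-1}\Phi,\quad U''=BQ^{-1}\Phi,\qquad
 \Phi'=(\beta\otimes\Id)U',\quad \Phi''=BU''.
\]
Then $\Phi=\Phi'+\Phi''$ and $U'^\T U'+U''^\T U''=\Phi^\T Q^{-1}\Phi$. Hence $\norm{U'}_4,\norm{U''}_4\le\eta$.

Let $\lambda=(\tr_{H_l}B^4)^{1/4}$, acting on $H_i$, and $\mu=(\tr_{H_i}B^4)^{1/4}$, acting on $H_l$. Both have $S_4$ norm $\norm B_4$. Using Lemma~\ref{lem:matrix}(ii) with $T=U''U''^\T$ for the last two bounds, we obtain
\begin{equation}\label{eq:three}
 \abs{\beta^{-1}\Phi'}_{(j)}\le\eta,\qquad
 \abs{\lambda^{-1}\Phi''}_{(i)}\le\eta,\qquad
 \abs{\mu^{-1}\Phi''}_{(l)}\le\eta.
\end{equation}

\step{The term that keeps its pair}
Put $\alpha_1=(\beta^2+\lambda^2)^{1/2}$. Then $\norm{\alpha_1}_4\le3\norm\beta_4$, and both $\alpha_1^{-1}\beta$ and $\alpha_1^{-1}\lambda$ are contractions. By \eqref{eq:row}, \eqref{eq:three} and $\Phi'=\Phi-\Phi''$,
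\[
 \abs{\alpha_1^{-1}\Phi'}_{(j)}\le\eta,\qquad\abs{\alpha_1^{-1}\Phi'}_{(i)}\le2\eta.
\]
Thus $Y_1=\alpha_1^{-1}\Phi'\xi_l$ satisfies $\E_l\norm{Y_1}_4^4\le18\eta^4$, by Lemma~\ref{lem:matrix}(i).

\step{The two terms that change their pair}
Let $\Psi$ be the unique tensor with $\lambda\Psi+\mu\Psi=\Phi''$. Apply Lemma~\ref{lem:matrix}(iii) once with rows indexed by $H_i$ and once with rows indexed by $H_l$. By \eqref{eq:three}, $\abs\Psi_{(i)},\abs\Psi_{(l)}\le C\eta$. Hence $Y_2=\Psi\xi_j$ satisfies $\E_j\norm{Y_2}_4^4\le C\eta^4$. We have
\[
 \Pi_lq=\ip{\xi_i}{\alpha_1Y_1\xi_j}+\ip{\xi_i}{\lambda Y_2\xi_l}+\ip{\xi_l}{\mu Y_2^\T\xi_i}.
\]
The three weights were built from $\alpha$ by integrating out $\xi_l$, so they depend only on $\xi_{S\setminus\{l\}}$. The tensors $\Phi'$ and $\Psi$ are images of $\Phi$ under linear maps that depend only on these variables. They therefore remain linear in each $\xi_r$, $r\in R$. Integrating the fourth powers of the estimates over the fixed variables bounds the three costs.
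\end{proof}

\begin{corollary}[Factorization with deterministic weights]\label{cor:factor}
Let $k\ge2$. Every multilinear form $p(\xi_1,\dots,\xi_k)$ is a sum of $3^{k-2}$ terms, each having an $\emptyset$-representation of cost at most $C^k\norm p_{L_2}$.
\end{corollary}

\begin{proof}
Assume $p\ne0$ and write $p=\ip{\xi_1}{X\xi_2}$, so that $\E\norm X_2^2=\E p^2$. Put $\alpha=(XX^\T+\theta\,\Id)^{1/4}$ with $\theta=\E p^2/\dim H_1$, and $Y=\alpha^{-1}X$. Then $\E\norm\alpha_4^4=2\E p^2$ and $\E\norm Y_4^4\le\E p^2$. This is a $\{3,\dots,k\}$-representation. Since $p=\Pi_3\cdots\Pi_kp$, it remains to apply Lemma~\ref{lem:step} to every term, $k-2$ times.
\end{proof}

\subsection{Pairing the factors with the gradient}

\begin{proof}[Proof of Theorem~\ref{thm:level}]
Write $\delta=\delta(\nabla\phi)$. For $k=1$, the norm $\norm{\phi_1}_{L_2}=\abs{\E\nabla\phi}$ is at most $\delta$ and at most $\sqrt{\Var\phi}$. Let $k\ge2$.

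\step{Passing to blocks}
We regard $\phi$ as a function of $k$ independent blocks and put $p=\Pi_1\cdots\Pi_k\phi$. On the cube, assign each coordinate independently to a uniformly chosen block, as in \cite{bks}. A given $k$-set meets all blocks with probability $k!/k^k\ge e^{-k}$. Some partition therefore satisfies $\E p^2\ge e^{-k}\E\phi_k^2$, and we fix it. On Gaussian space, evaluate $\phi$ at $(\xi_1+\dots+\xi_k)/\sqrt k$. Then $\E p^2=(k!/k^k)\E\phi_k^2$, and the same inequality holds.

\step{One term}
Let $q=\ip{\xi_i}{\alpha Y\xi_j}$ have a deterministic weight and cost $c$. Put $Z=\E(\phi\,\xi_i\xi_j^\T\mid\xi_R)$. Bessel's inequality gives $\E\norm Z_2^2\le\Var\phi$. Integration by parts gives $Z=\E(W\xi_j^\T\mid\xi_R)$. Here $W$ is the $i$th block of $\nabla\phi$ on the cube, and $W=\nabla\phi/\sqrt k$ on Gaussian space.

Choose a contraction $U=U(\xi_R)$ with $\norm{\alpha^2Z}_1=\tr(U^\T\alpha^2Z)$. In the Gaussian case let $g=\xi_j$. On the cube, obtain $g$ by multiplying the coordinates of $\xi_j$ by the moduli of independent standard Gaussian variables. With a further independent standard Gaussian vector $g'$, the vector $z=Ug+(\Id-UU^\T)^{1/2}g'$ is standard Gaussian. Its conditional mean given all the blocks is $U\xi_j$ in the first case and $\sqrt{2/\pi}\,U\xi_j$ in the second. Since $\alpha$ is deterministic,
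\[
 \E\norm{\alpha^2Z}_1=\E\ip{\alpha^2W}{U\xi_j}
 \le\sqrt{\pi/2}\,\norm{\alpha^2}_2\norm{\E Wz^\T}_2\le2\norm\alpha_4^2\,\delta.
\]
H\"older's inequality for Schatten quasi-norms gives
\[
 \norm{\alpha Z}_{4/3}^2=\norm{Z^\T\alpha^2Z}_{2/3}\le\norm Z_2\norm{\alpha^2Z}_1.
\]
Consequently
\[
 \E\phi q=\E\tr(Y^\T\alpha Z)
 \le(\E\norm{\alpha^2Z}_1)^{1/2}(\E\norm Z_2^2)^{1/4}(\E\norm Y_4^4)^{1/4}
 \le c\sqrt{2\delta}\,(\Var\phi)^{1/4}.
\]

\step{Summation}
By Corollary~\ref{cor:factor}, $\E p^2=\E\phi p\le C^k\norm p_{L_2}\sqrt\delta\,(\Var\phi)^{1/4}$. This proves \eqref{eq:level}. Now normalize $\cE=\sum_kk\,\E\phi_k^2=1$. For every integer $m\ge0$,
\begin{equation}\label{eq:cut}
 \Var\phi\le C^m\delta+\frac1{m+1},
\end{equation}
where we may take $C\ge2$. The choice $m=\lfloor\log(1/\delta)/(2\log C)\rfloor$ gives \eqref{eq:variance}.
\end{proof}

\section{The upper bound on an orbit}\label{sec:upper}

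Given $\eps$, let $t$ be chosen uniformly among the points of $\Omega$ that maximize $\ip a\eps$. Since $\Gamma$ preserves the law of $\eps$, the vector $t$ is uniform on $\Omega$. Stationarity thus makes the law of the maximizer known in advance.

\subsection{The imported comparison}

We use \cite[Theorem~1.1]{invariant} for Gaussian coordinates, whose intrinsic cost is comparable to the square \cite[Section~7]{stationary}. It states that every finitely valued random vector $W$ satisfies
\begin{equation}\label{eq:external}
 \sup_z\E\ip Wz\asymp\int_0^\infty\inf_{W'}\Bigl\{\MI(W;W')+\frac{\E\abs{W-W'}^2}{s^2}\Bigr\}\,ds.
\end{equation}
The supremum is over couplings with a standard Gaussian vector, the infimum is over couplings with a copy $W'$ of $W$, and $\MI$ denotes mutual information.

\begin{lemma}\label{lem:Delta}
$\delta(t)\asymp\Delta(\Omega)$.
\end{lemma}

\begin{proof}
We have $\E t=\bar a$ and $\delta_0(t)=\sup_{\norm A_2\le1}\sup_z\E\ip{At}z$. If $A$ commutes with $\Gamma$, then $At$ is uniform on the orbit $A\Omega$. The infimum in \eqref{eq:external} then equals $-\log Z_A(s)$, by the Gibbs self-coupling of \cite[Section~2]{stationary}. Indeed, the Gibbs law on pairs has uniform marginals, and the objective exceeds $-\log Z_A(s)$ by the relative entropy with respect to that law. This proves $\Delta\lesssim\delta(t)$.

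For arbitrary $A$, put $\bar A=(\abs\Gamma^{-1}\sum_{U\in\Gamma}U^\T A^\T AU)^{1/2}$. This matrix commutes with $\Gamma$, and $\norm{\bar A}_2=\norm A_2$. Give $(t,t')$ the law on $\Omega^2$ proportional to $\exp(-\abs{\bar A(a-b)}^2/s^2)$. It is invariant under the diagonal action, so $\E\abs{A(t-t')}^2=\E\abs{\bar A(t-t')}^2$. Also $\MI(At;At')\le\MI(t;t')$. The infimum in \eqref{eq:external} for $W=At$ is therefore at most $-\log Z_{\bar A}(s)$. This proves the reverse bound.
\end{proof}

\subsection{The maximizer and the discrete gradient}

Normalize $\sigma=1$ for the rest of this section and the next. Put
\[
 \tau(x)=\E(t\mid\eps=x),\qquad M=\E t\eps^\T,\qquad d=\Bigl(\sum_iM_{ii}^2\Bigr)^{1/2}.
\]

\begin{lemma}\label{lem:discrete}
We have $M_{ii}\ge0$ and $\E\abs{\nabla F}^2\le2$. The difference $W=\nabla F-\tau$ satisfies
\[
 \delta(W)^2\le12d,\qquad\norm{\E W\eps^\T}_2^2\le12d.
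\]
\end{lemma}

\begin{proof}
The vector $\tau(x)$ is a subgradient of the convex function $F$ at $x$. Hence
\[
 \tau_i(x^{i-})\le\partial_iF(x)\le\tau_i(x^{i+}).
\]
This gives $\E(\partial_iF)^2\le2\E\tau_i^2$, $\partial_i\tau_i\ge0$, and $\abs{W_i}\le2\partial_i\tau_i$. Moreover $\E\partial_i\tau_i=M_{ii}$ and $\E(\partial_i\tau_i)^2\le\E\tau_i^2$. Now apply \eqref{eq:rows}.
\end{proof}

\begin{proof}[Proof of \eqref{eq:upper}]
Attaching independent Gaussian moduli to the signs gives $d\le\norm M_2\le\sqrt{\pi/2}\,\delta(t)$. Since $\delta(\tau)\le\delta(t)\le1$, Lemmas~\ref{lem:Delta} and~\ref{lem:discrete} give $\delta(\nabla F)\lesssim\sqrt\Delta$. As in \eqref{eq:cut}, it follows from \eqref{eq:level} that $V\lesssim C^m\sqrt\Delta+1/(m+1)$ for every $m\ge0$. Optimizing in $m$ proves the claim.
\end{proof}

\section{The converse for diffuse orbits}\label{sec:converse}

The maximizer has the following optimality property. If $\eps'$ is any vector of independent signs on the same probability space, then
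\begin{equation}\label{eq:optimal}
 \E\ip t{\eps'}\le\E F(\eps')=\E\ip t\eps.
\end{equation}
We shall construct $\eps'$ by replacing a projection $P\eps$ with a Gaussian vector that is correlated with $t$. Then \eqref{eq:optimal} bounds $\tr(PM)$ from below. Up to a small error, $M$ is the matrix of Walsh coefficients of $F$ of degree two.

\subsection{A rotation of the discrete cube}

The process in the next lemma is a version of the zig-zag process \cite{zigzag}. We use it as a substitute for a rotation through a right angle.

\begin{lemma}\label{lem:rotation}
Let $P$ be an orthogonal projection in $\R^I$. Let $x$ be a vector of independent signs and $\zeta$ an independent standard Gaussian vector in the range of $P$, both measurable with respect to a $\sigma$-field $\cA$. There is a process $(x(s),\zeta(s))$, having the law of $(x,\zeta)$ at each time, such that
\[
 \E\bigl(x(\tfrac\pi2)\mid\cA\bigr)=x-Px+\zeta-\int_0^{\pi/2}\bigl(\Id-(1-\sin s)P\bigr)\E(y(s)\mid\cA)\,ds,
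\]
where $y_i(s)=\abs{\zeta_i(s)}x_i(s)$.
\end{lemma}

\begin{proof}
Start from $(x,\zeta)$. Let $\zeta'(s)=-Px(s)$, and let $x_i$ change sign at rate $(x_i\zeta_i)_-$, using clocks independent of $\cA$. The rates grow at most linearly in time, so there is no explosion.

A path on $[0,T]$ is described by its initial state and by the coordinates and times of its jumps. Its density is proportional to
\[
 \exp\Bigl(-\frac{\abs{\zeta(0)}^2}2-\int_0^T\sum_i(x_i\zeta_i)_-\,ds\Bigr)
\]
times the product of the rates at the jumps. The reversed path $(-x(T-s),\zeta(T-s))$ obeys the same differential equation and has the same rates at the jumps. Its exponential factor is also the same, because
\[
 \frac{\abs{\zeta(T)}^2-\abs{\zeta(0)}^2}2=\int_0^T\sum_i\bigl[(x_i\zeta_i)_--(x_i\zeta_i)_+\bigr]\,ds.
\]
Reversal has Jacobian of modulus one. Hence $(-x(T),\zeta(T))$ has the initial law, and so does $(x(T),\zeta(T))$.

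The drift of $x_i$ is $-2x_i(x_i\zeta_i)_-=\zeta_i-y_i$. It follows that
\[
 (\Id-P)x(s)+\sin s\,Px(s)+\cos s\,\zeta(s)
\]
has drift $-(\Id-(1-\sin s)P)y(s)$. Integrate from $0$ to $\pi/2$.
\end{proof}

\subsection{Observing the maximizer at many levels}\label{sec:observe}

Consider a diffuse sequence, and suppose that $\delta_0(t)>\delta$ for a fixed $\delta>0$. We suppress the index $n$ and put $w=\sqrt{2K\Lambda}$. The expected maximum over $\Omega$ is at most $w$, for signs and for Gaussian coordinates. The letter $\omega$ denotes deterministic quantities, possibly different at each occurrence, with $\omega^2\log\Lambda\to0$. They are uniform in the indices $j,m$ introduced below.

\step{Spectral blocks}
Choose a standard Gaussian vector $z$, on the same space as $(\eps,t)$, such that $N=\E tz^\T$ has $\norm N_2\ge\delta$. After rotating $z$ we may assume $N\succeq0$. Then $\tr N\le w$, and $N^2\preceq\E tt^\T$ by Bessel's inequality. Let $\nu_1\ge\dots\ge\nu_R$ be the eigenvalues that are at least $\delta^2/(2w)$, with orthonormal eigenvectors $e_1,\dots,e_R$. The bound on the trace gives
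\begin{equation}\label{eq:R}
 \sum_{q\le R}\nu_q^2\ge\frac{\delta^2}2,\qquad R\le\frac{4K\Lambda}{\delta^2}.
\end{equation}

Let $L=2^\ell$, where the integer $\ell\ge1$ will be fixed later, independently of $n$. For $0\le j\le\log_LR$, let $J_j=\{q\le R:L^j\le q<L^{j+1}\}$, and let $P_j$ project onto the span of $(e_q)_{q\in J_j}$. Since $P_j\preceq4w^2\delta^{-4}N^2$, condition \eqref{eq:diffuse} gives
\begin{equation}\label{eq:flat}
 \max_i(P_j)_{ii}\le4w^2\delta^{-4}(h^2+e^{-\Lambda})\le\omega^2.
\end{equation}
Put
\[
 s_j^2=L^j\nu_{L^j}^2+\sum_{q\in J_j}\nu_q^2,\qquad
 \gamma_j=\frac1{s_j}\sum_{q\in J_j}\nu_q^2.
\]
We have $L^j\nu_{L^j}^2\le2\sum_{L^j/2<q\le L^j}\nu_q^2$, and these ranges are disjoint. Thus $\sum_js_j^2\le3\sum_q\nu_q^2$. Applying Cauchy--Schwarz to $\sum_j\gamma_js_j=\sum_q\nu_q^2$ gives
\begin{equation}\label{eq:gamma}
 \sum_j\gamma_j^2\ge\delta^2/6.
\end{equation}

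\step{The observations}
The \emph{levels} of block $j$ are the $\ell$ integers $m$ with $(j-1)\ell<m\le j\ell$. Every level satisfies $2^m\le R$. Let $O_q(\theta)=\theta\ip z{e_q}+B_q(\theta)$, where the $B_q$ are Brownian motions independent of each other and of everything else. For any level $m$ and $q\in J_j$, put
\[
 \theta_q^m=\one_{\{m>(j-1)\ell\}}\min\{2^m,L^j\}\,\nu_q^2/s_j^2\ \le1.
\]
Let $\cG_m$ be generated by all $O_q(\theta)$ with $\theta\le\theta_q^m$. These $\sigma$-fields increase with $m$. The block of $m$ contributes at most $2^m$ to $\sum_q\theta_q^m$, and the earlier blocks contribute at most $2\cdot2^m$. By data processing,
\begin{equation}\label{eq:info}
 \MI(\eps,t;\cG_m)\le\MI(z;\cG_m)=\frac12\sum_q\log(1+\theta_q^m)\le\frac32\,2^m.
\end{equation}
If $m$ is a level of block $j$, define
\[
 \zeta^m=\sum_{q\in J_j}\frac{O_q(\theta_q^m)}{\sqrt{\theta_q^m(1+\theta_q^m)}}\,e_q.
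\]
This is a $\cG_m$-measurable standard Gaussian vector in the range of $P_j$, and
\begin{equation}\label{eq:gain}
 \E\ip t{\zeta^m}=\sum_{q\in J_j}\nu_q\sqrt{\frac{\theta_q^m}{1+\theta_q^m}}\ge2^{m/2}\frac{\gamma_j}{\sqrt2}.
\end{equation}

\subsection{The cost of restoring independence}

Lemma~\ref{lem:rotation} requires signs that are independent of $\zeta^m$. We obtain them by a sequential correction, as in Marton's coupling argument \cite{marton}. At a single level this may cost more than the gain \eqref{eq:gain}. The next lemma shows that the normalized costs are square summable over the levels.

Let $U=(U_i)_{i\in I}$ be independent uniform variables on $[0,1]$, independent of everything else. Let $\cF_i^m$ be generated by $U$, by $\cG_m$, and by the signs $\eps_k$ with $U_k<U_i$. Put
\[
 b_i^m=\E(\eps_i\mid\cF_i^m),\qquad
 u_i=\abs{t_i}\one_{\{\abs{t_i}>h\}},\qquad
 \kappa_m^2=\sum_i\E\bigl[\E(u_i\mid\cF_i^m)^2\bigr].
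\]

\begin{lemma}\label{lem:budget}
We have $\E\abs{b^m}^2\le3\cdot2^m$. For every square-integrable random vector $W$,
\begin{equation}\label{eq:bessel}
 \sum_m2^{-m}\bigl(\E\ip W{b^m}\bigr)^2\le18\,\E\abs W^2.
\end{equation}
Finally, $\sum_m\kappa_m^2\lesssim(\sqrt R+\ell)/\sqrt\Lambda$.
\end{lemma}

\begin{proof}
A sign with mean $b$ has relative entropy at least $b^2/2$ with respect to a symmetric sign. The chain rule in the order given by $U$, together with \eqref{eq:info}, proves the first claim.

For each $i$, the sequence $(b_i^m)_m$ is a martingale. Hence $\E\ip{b^m}{b^{m'}}=\E\abs{b^{\min(m,m')}}^2$. The Gram matrix of the vectors $2^{-m/2}b^m$ therefore has nonnegative entries bounded by $3\cdot2^{-\abs{m-m'}/2}$. Its row sums are less than $18$, which gives \eqref{eq:bessel}.

For the last claim, let $\cH_s$ be generated by $U$ and the signs $\eps_k$ with $U_k<s$. Condition on $U_i=s$ in the $i$th summand of $\kappa_m^2$. Revealing $\eps_i$ as well can only increase the second moment of a conditional expectation. Therefore
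\[
 \kappa_m^2\le\int_0^1\E\abs{\E(u\mid\cH_s\vee\cG_m)}^2\,ds.
\]
Fix $s<1$. Let $t'$ be a conditionally independent copy of $t$ given $\cH_s\vee\cG_m$, and let $t''$ be one given $\cH_s$. Define $u',u''$ from them as $u$ is defined from $t$. Both $\ip u{u'}$ and $\ip u{u''}$ lie in $[0,1]$, and the integrand is $\E\ip u{u'}$.

Hypercontractivity \cite[Chapter~9]{odonnell} states that $\sum_ks^k\,\E\phi_k^2\le\norm\phi_{L_{1+s}}^2$. Apply it to $\phi=\E(u_i\mid\eps)$. Since $\Pp(u_i\ne0)\le e^{-\Lambda}$, H\"older's inequality gives
\[
 \E\ip u{u''}\le\sum_i\norm{u_i}_{L_{1+s}}^2\le e^{-\rho},\qquad\rho=(1-s)\Lambda/2.
\]
The relative entropy of the law of $(t,t')$ with respect to that of $(t,t'')$ is at most
\[
 \MI(t;t'\mid\cH_s)\le\MI(t;\cG_m\mid\cH_s)\le\tfrac32\,2^m.
\]
The entropy inequality now yields
\[
 \rho\,\E\ip u{u'}\le\tfrac32\,2^m+\log\E e^{\rho\ip u{u''}}
 \le\tfrac32\,2^m+\log\bigl(1+e^\rho\E\ip u{u''}\bigr)\le\tfrac32(2^m+1).
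\]
Using $\min\{1,x\}\le\sqrt x$ and integrating in $s$, we get $\kappa_m^2\lesssim\sqrt{(2^m+1)/\Lambda}$. Sum over $-\ell<m\le\log_2R$.
\end{proof}

Both the correction and the rotation leave error terms of the following form.

\begin{lemma}\label{lem:error}
Suppose that $(y_i)$ is a martingale difference sequence, in a fixed order or in the order given by $U$, and that $\abs{y_i}\le v_i$ with $(v_i)$ predictable. Then, for $0\le c\le1$,
\[
 \E\ip{t-cP_jt}y\le\E\ip uv+\omega\,(\E\abs v^2)^{1/2}.
\]
\end{lemma}

\begin{proof}
The coordinates with $\abs{t_i}>h$ contribute at most $\E\ip uv$ to $\E\ip ty$. For $a\in\Omega$, let $a^\flat$ retain only the coordinates of modulus at most $h$. Hoeffding's lemma gives
\[
 \E\exp\bigl(\rho\ip{a^\flat}y-\rho^2h^2\abs v^2/2\bigr)\le1\qquad(\rho>0).
\]
Sum over $a$, use Jensen's inequality, and optimize in $\rho$. The result is $\E\max_a\ip{a^\flat}y\le hw(\E\abs v^2)^{1/2}$. Finally, the $y_i$ are orthogonal, so \eqref{eq:flat} gives
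\[
 \abs{\E\ip{P_jt}y}^2\le\E\abs{P_jy}^2=\sum_i(P_j)_{ii}\E y_i^2\le\omega^2\,\E\abs v^2.\qedhere
\]
\end{proof}

\subsection{Comparison with the maximizer}

\begin{proof}[Proof of \eqref{eq:iff}]
One implication follows from \eqref{eq:upper}. For the other, observe that
\[
 d^2\le\max_i\E\abs{t_i}\cdot\tr M\le(h+e^{-\Lambda})w\to0.
\]
The first two Walsh levels give $V\ge\abs{\E\nabla F}^2+\frac12\norm{\E\nabla F\,\eps^\T}_2^2$. By Lemma~\ref{lem:discrete},
\begin{equation}\label{eq:twolevels}
 V\ge\abs{\bar a}^2+\tfrac12\norm M_2^2-o(1).
\end{equation}
In view of Lemma~\ref{lem:Delta}, it suffices to prove that $\liminf\norm M_2>0$ along any subsequence on which $\delta_0(t)>\delta>0$. We use the construction of Section~\ref{sec:observe}. Fix a block $j$ and one of its levels $m$, and write $P=P_j$ and $b=b^m$.

\step{Correcting the signs}
Given all variables defined so far, let the $x_i$ be independent signs with means
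\[
 \frac{\eps_i-b_i}{1+\abs{b_i}}=\eps_i-b_i-y_i,\qquad
 y_i=\frac{\abs{b_i}}{1+\abs{b_i}}(\eps_i-b_i).
\]
These means lie in $[-1,1]$. Given $U$ and $\cG_m$, they are martingale differences in the order given by $U$. Every nonempty product of distinct $x_i$ therefore has conditional mean zero given $\cG_m$. Thus $x$ is uniform on the cube and independent of $\zeta^m$. Lemma~\ref{lem:error} applies with $v_i=\abs{b_i}$, and $\E\ip uv\le\kappa_m\sqrt{3\cdot2^m}$ by conditioning and Cauchy--Schwarz. Hence
\begin{equation}\label{eq:correct}
 \E\ip{t-Pt}x\ge\E\ip t\eps-\tr(PM)-2^{m/2}(r_m+\omega),
\end{equation}
where $r_m=2^{-m/2}\abs{\E\ip{t-P_jt}{b^m}}+\sqrt3\,\kappa_m$.

Apply \eqref{eq:bessel} to $t$ and to each $P_jt$, and recall that $\sum_j\abs{P_jt}^2\le1$. Together with \eqref{eq:R} and the last part of Lemma~\ref{lem:budget}, this gives
\begin{equation}\label{eq:budget}
 \sum_mr_m^2\le C_0
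\end{equation}
for all large $n$, the sum being over the levels of all blocks. The constant $C_0$ depends on $K$ and $\delta$, but not on $\ell$.

\step{Rotating}
Apply Lemma~\ref{lem:rotation} to $(x,\zeta^m)$, with $\cA$ generated by all previous variables. At each time, $x(s)$ is independent of $\zeta(s)$. Lemma~\ref{lem:error} therefore applies to $y(s)$, with $v_i=\abs{\zeta_i(s)}$. Here $\E\abs v^2=\rank P\le L^{j+1}$, and
\[
 (\E\ip uv)^2\le\sum_i\E\bigl[\one_{\{u_i\ne0\}}\zeta_i(s)^2\bigr]\le\sqrt3\,e^{-\Lambda/2}\rank P.
\]
It follows that
\[
 \E\ip t{x(\tfrac\pi2)}\ge\E\ip{t-Pt}x+\E\ip t{\zeta^m}-\omega L^{(j+1)/2}.
\]
Combining this with \eqref{eq:optimal}, \eqref{eq:gain} and \eqref{eq:correct}, we obtain
\[
 \tr(P_jM)\ge2^{m/2}\Bigl(\frac{\gamma_j}{\sqrt2}-r_m\Bigr)-\omega L^{(j+1)/2}.
\]

\step{Choosing the levels}
In each block choose a level $m(j)$ that minimizes $r_m$. By \eqref{eq:budget}, $\sum_jr_{m(j)}^2\le C_0/\ell$. Since $2^{m(j)}\ge L^{j-1}$ and $\tr(P_jM)\le L^{(j+1)/2}\norm{P_jMP_j}_2$,
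\[
 \norm{P_jMP_j}_2+\omega\ge\frac1L\Bigl(\frac{\gamma_j}{\sqrt2}-r_{m(j)}\Bigr)_+.
\]
There are $O(\log\Lambda)$ blocks. Taking $\ell^2$ norms in $j$ and using \eqref{eq:gamma} gives
\[
 \norm M_2\ge\frac1L\Bigl(\frac\delta{\sqrt{12}}-\sqrt{\frac{C_0}\ell}\Bigr)-o(1).
\]
Any fixed $\ell\ge48C_0/\delta^2$ makes the limit inferior positive. This completes the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{Overlaps, binary groups, and random graphs}\label{sec:examples}

We now drop the normalization of $\sigma$. By Lemma~\ref{lem:Delta}, the criterion may be evaluated through $\delta(t)$, with $t$ uniform on the orbit.

\subsection{A sufficient condition in terms of overlaps}

\begin{lemma}\label{lem:overlap}
If $t,t'$ are independent and uniform on $\Omega$, then
\[
 \Delta(\Omega)^6\lesssim\sigma^2\log(2\abs\Omega)\,\E\ip t{t'}^2.
\]
\end{lemma}

\begin{proof}
Let $N=\E tz^\T$. Rotating $z$ shows that $\norm N_1\le\sigma\sqrt{2\log\abs\Omega}$. Since $NN^\T\preceq\E tt^\T$, we have $\norm N_4^4\le\E\ip t{t'}^2$. Now use $\norm N_2^6\le\norm N_1^2\norm N_4^4$ and $\abs{\bar a}^2=\E\ip t{t'}$.
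\end{proof}

\begin{example}[The logarithm is optimal]\label{ex:blocks}
Let $\Omega$ consist of the indicators of $k\ge2$ disjoint blocks of length $m$. Lemma~\ref{lem:overlap} gives $(\Delta/\sigma)^6\lesssim(\log k)/k$, so the right side of \eqref{eq:upper} is $O(\sigma^2/\log k)$. As $m\to\infty$, the ratio $V/\sigma^2$ tends to the variance of the maximum of $k$ independent standard Gaussian variables. This has order $1/\log k$.
\end{example}

\subsection{Binary groups and spin glasses}

Let $\Omega=\{a_x:x\in\mathbb F_2^k\}$ be an orbit of $\mathbb F_2^k$, and write $\chi_e(x)=(-1)^{e\cdot x}$. The covariance has the form $\ip{a_x}{a_y}=\sum_ec_e^2\chi_e(x+y)$. Put
\[
 \varphi=\max\Bigl\{\sum_{e\in E}c_e^2:\ E\subset\mathbb F_2^k\text{ is linearly independent}\Bigr\}.
\]

\begin{theorem}\label{thm:binary}
We have $\Delta(\Omega)^2\asymp c_0^2+\varphi$. In particular, the maximum of \eqref{eq:conv} on $G=\mathbb F_2^k$ is superconcentrated as $k\to\infty$ if and only if $c_0^2+\varphi=o(\sigma^2)$.
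\end{theorem}

\begin{proof}
Up to a linear isometry, $t=(c_e\chi_e(x))_e$ with $x$ uniform. Thus $\abs{\bar a}^2=c_0^2$. If $E$ is independent and $g$ is an independent standard Gaussian vector, then $(\chi_e(x)\abs{g_e})_{e\in E}$ is standard Gaussian. This gives $\delta_0(t)^2\ge2\varphi/\pi$.

Conversely, given a coupling, put $m_e=\abs{\E\chi_e(x)z}$. The characters in a set $E$ of rank $r$ generate a partition into $2^r$ equally likely cells. On each cell, the conditional mean of $z$ has squared norm at most $2r\log2$, by the entropy inequality. Bessel's inequality gives $\sum_{e\in E}m_e^2\le2r\log2$. Therefore
\[
 \sum_ec_e^2m_e^2\le2\log2\int_0^\infty\rank\{e:c_e^2>s\}\,ds=2\varphi\log2,
\]
where the last identity is the greedy algorithm. The final assertion follows from Theorem~\ref{thm:main}.
\end{proof}

The ground-state energy $\max_{s\in\{-1,1\}^k}\sum_{uv}c_{uv}\eps_{uv}s_us_v$ on any weighted simple graph is of this type. Here $\varphi$ is the largest value of $\sum c_{uv}^2$ over a forest, and \eqref{eq:upper} bounds the variance by $C\sigma^2/\log(e\sigma^2/\varphi)$. For unit weights and $m$ edges, the bound is $Cm/\log(e+m/k)$.

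\subsection{Graph alignment and tournaments}

The next two orbits have $\binom n2$ coordinates, all equal to $\pm1$, and at most $n!$ points. They are diffuse by case (b).

\begin{theorem}\label{thm:graphs}
Let $H_n$ be a graph on $n$ vertices. Let $D_n$ be the least number of edge changes that make the random graph $G(n,1/2)$ isomorphic to $H_n$. Then
\[
 \Var D_n=o(n^2)\quad\Longleftrightarrow\quad\sum_v\abs{\deg_{H_n}(v)-n/2}=o(n^2).
\]
\end{theorem}

\begin{proof}
Let $a$ be the $\pm1$ adjacency vector of $H_n$, and let $\Omega$ be its orbit under vertex permutations. Then $2D_n=\binom n2-F(\eps)$. Let $B$ be the vertex--edge incidence matrix of the complete graph, and put $r=Ba$, so that $r_v=2\deg(v)-(n-1)$. We must show that $\delta(t)=o(n)$ if and only if $\sum_v\abs{r_v}=o(n^2)$.

Write $t=t^{(1)}+t^{(2)}$, where $t^{(2)}$ is the orthogonal projection onto $\ker B$. Since $BB^\T\succeq(n-2)\Id$, we have $\abs{t^{(1)}}^2\lesssim\sum_v\abs{r_v}$. For $n\ge4$, the space $\ker B$ is an irreducible representation of the symmetric group, of dimension $n(n-3)/2$. The second-moment matrix of $t^{(2)}$ is thus scalar on this space, and its squared Hilbert--Schmidt norm is $O(n^2)$. Lemma~\ref{lem:overlap} gives $\delta(t^{(2)})^6\lesssim n^5\log n$. This proves sufficiency.

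For necessity, let $\bar r$ be the mean of the $r_v$, and note that $\abs{\bar r}\lesssim\abs{\bar a}$. Let $z$ be standard Gaussian in $\R^n$. Choose a uniformly random maximum matching of the vertices, and optimize over exchanges within its pairs. This gives the first inequality in
\[
 \sum_v\abs{r_v-\bar r}\lesssim\E\max_{b\in\Omega}\ip{Bb}z\le\norm B_2\,\delta_0(t)\le n\,\delta_0(t).
\]
The second holds because a maximizer, chosen uniformly among ties, is uniform on $\Omega$. Hence $\sum_v\abs{r_v}\lesssim n\,\delta(t)$.
\end{proof}

\begin{corollary}
In a uniformly random tournament on $n$ vertices, the largest number of arcs consistent with a linear order has variance of order $n^2$ as $n\to\infty$.
\end{corollary}

\begin{proof}
This number equals $\frac12\binom n2+\frac12F(\eps)$ for the orbit of the vectors $(\sign(\pi(u)-\pi(v)))_{u<v}$. For a standard Gaussian vector $z$, the vector $t_{uv}=\sign(z_u-z_v)$ is uniform on the orbit. Each row of $\E tz^\T$ has two nonzero entries, of modulus $1/\sqrt\pi$. Thus $\delta_0(t)^2\ge2\sigma^2/\pi$. By \eqref{eq:iff}, no subsequence has $V=o(\sigma^2)$, while $V\le2\sigma^2$ always.
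\end{proof}

\begin{remark}[What remains open]
Outside the diffuse range we have no necessary condition. The cube shows that the bounded coordinates can suppress fluctuations in a way that $\Delta$ does not detect. We also do not know whether the factor $\log\Lambda_n$ in \eqref{eq:diffuse} is needed.
\end{remark}

\end{document}
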